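\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
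\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\der}{\mathsf{d}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The cost of an unknown prior in high-dimensional PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical Bayes PCA learns a joint prior for $k$ principal components, with
the aim of matching the Bayes estimator that knows this prior. We study when
any method can meet this aim, in the $n\times d$ spiked model with fixed rank
$k$, i.i.d.\ factor rows, Gaussian noise, and $d\asymp n$. We construct one
estimator, not computationally efficient, that is asymptotically
Bayes-optimal at every signal strength whenever the priors have $\max(k,2)$
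finite moments. For $k\geq5$, no smaller number of moments suffices: given any
estimator, there are fixed priors with all moments of order below $k$, and a
sequence of dimensions, along which the estimator does asymptotically no
better than zero while the Bayes estimator recovers a constant fraction of the
signal. For priors whose $p$th moments are bounded by a sufficiently large
constant, $p\geq4$, the minimax regret has the exact order
$\min(1,n^{k/(k+p)-1/2})$. The lower bounds arise at first-order phase
transitions. Averaged over noise levels, the regret vanishes under two moments
in every rank.
\end{abstract}

\section{Introduction}

The premise of empirical Bayes is that, with enough data, ignorance of the
prior costs nothing. Robbins called a procedure \emph{asymptotically optimal}
if its excess risk over the Bayes rule, or \emph{regret}, tends to zero under
every prior \cite{Rob56,Rob64}. For Gaussian observations in a fixed dimension
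$k$, the Bayes rule is a functional of a marginal density that can be
estimated consistently. The dimension affects the rate at which the regret
vanishes, but not the fact that it vanishes.

Zhong, Su and Fan \cite{ZSF22} brought this idea to principal components
analysis (PCA). After a rescaling, their model is
\begin{equation}\label{eq:model}
\bY=\bX+\bZ\in\R^{n\times d},\qquad \bX=\frac1{\sqrt n}\,\bU\bV^\top,
\end{equation}
where $\bZ$ is standard Gaussian noise and the rows of $\bU\in\R^{n\times k}$
and $\bV\in\R^{d\times k}$ follow unknown priors $\bar\pi$ and $\pi$ on
$\R^k$. Their EB-PCA method estimates these priors jointly over the $k$
principal components (PCs), inside an Approximate Message Passing (AMP)
algorithm. They showed that it reaches the Bayes risk if the PCs are
super-critical, the posterior mean functions are Lipschitz, and the state
evolution has a unique fixed point. This leaves open whether the premise
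itself is true for PCA. Can the Bayes risk always be reached without the
prior, and at what rate?

We show that the answer depends on a comparison between the \emph{rank} of the
signal and the number of \emph{moments} of the prior.
\begin{itemize}
\item With $\max(k,2)$ finite moments, a single estimator is asymptotically
optimal. No condition on signal strengths, fixed points, or smoothness is
needed (Theorem \ref{thm:upper}).
\item For $k\geq5$ and $p<k$, no estimator is asymptotically optimal for all
priors with $p$ finite moments (Theorem \ref{thm:impossible}). For example,
Robbins's goal cannot be met for five PCs under a fourth moment assumption,
whatever the computing budget.
\item For $p\geq4$ and a sufficiently large bound on the $p$th moments, the
minimax regret is of order
\begin{equation}\label{eq:rate}
\min\big(1,\;n^{\frac{k}{k+p}-\frac12}\big),
\end{equation}
with no logarithmic gap (Theorem \ref{thm:minimax}). For $k=1$, this is larger
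by a factor $\sqrt n$, up to logarithms, than the rate $n^{-p/(1+p)}$ of the
classical normal means problem \cite{JZ09}.
\end{itemize}

Three ideas lie behind these results.
\begin{enumerate}
\item {\bf The description length of a prior.} Under a $p$th moment bound,
about $nr^{-p}$ rows can have norm of order $r$, and the data can resolve
about $r^k$ locations at that distance. These counts balance at
$N=n^{k/(k+p)}$. We build a fixed prior $Q$ for $\bX$ whose marginal
log-likelihood falls short of the true one by only $O(N)$.

\item {\bf From description length to regret.} The regret of the Bayes rule
for $Q$ is the derivative of this shortfall with respect to the
signal-to-noise ratio \cite{Ver10}. Its average over noise levels is therefore
$O(N/n)$. Two Gaussian integrations by parts show that at any \emph{given}
noise level it is $O(N/\sqrt n)$.

\item {\bf First-order phase transitions.} For sparse factors, the posterior
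jumps from an uninformative to an informative state as the signal strength
crosses a threshold. The log-odds of the two states fluctuate on the scale
$\sqrt n$. In the informative state the data reveal order $N$ nats about the
prior, and in the uninformative state they reveal almost none. A statistician
who must learn the prior is thus penalized in one state only, and makes the
jump later than the Bayes estimator. The delay is visible with probability of
order $\min(1,N/\sqrt n)$, which is \eqref{eq:rate}.
\end{enumerate}

These results concern statistical limits, and our estimator is not efficiently
computable. The least favorable models sit at a phase transition and have
sub-critical PCs, so they do not contradict the theorems of \cite{ZSF22}. We
define the estimator in Section \ref{sec:method}, describe the least favorable
models in Section \ref{sec:examples}, and state the results in Section
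\ref{sec:theory}. Proofs are in the appendices.

\subsection{Related literature}

The closest work is \cite{ZSF22}, which builds on the Bayes AMP algorithm of
\cite{MV21} and on the empirical Bayes matrix factorization of \cite{WS21}.
Its guarantees are asymptotic and hold under the conditions above. Empirical
Bayes methods for general exchangeable arrays are proposed in \cite{WWB25}. We
are not aware of earlier regret rates or regret lower bounds, relative to the
exact posterior mean, for nonparametric priors in \eqref{eq:model}.

For the normal means problem, regret bounds for the nonparametric MLE were
proved in \cite{JZ09,SG20} and sharpened in \cite{CW26}, and lower bounds
appear in \cite{PW21}. Fully Bayesian procedures, like ours, are analyzed in
\cite{IK26}. Approximately Gaussian and correlated observations are studied in
\cite{CDI26} and \cite{HZ26}. Our prior $Q$ combines the local moment matching
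used in this literature \cite{GvdV01,JZ09} with two-part coding \cite{BC91}.

With known priors, the limiting Bayes risk in spiked models was computed in
\cite{Mio17,LM19} for almost every signal strength. The excluded values
include first-order transitions, which were identified for sparse priors in
\cite{LKZ15}; see also \cite{BMR20}. We work inside the transition window,
where the limiting formulas are not precise enough. We use instead the
conditioned second moment method, developed for such models in
\cite{BMVVX18,PWBM18}, along with the Nishimori and cavity arguments of spin
glass theory \cite{LM19} and the information--estimation identities of
\cite{GSV05,Ver10}. The scale $\sqrt n$ plays the same role here as channel
dispersion does in coding theory \cite{PPV10}.

\section{A universal empirical Bayes method}\label{sec:method}

\subsection{Model}

We observe $\bY$ from \eqref{eq:model} and estimate $\bX$. Throughout,
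$\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a
matrix. The risk, the Bayes risk, and the regret are
\[
R(\hat\bX)=\frac1d\,\E\|\hat\bX-\bX\|^2,\qquad
R_*=R\big(\E[\bX\mid\bY]\big),\qquad
\Reg(\hat\bX)=R(\hat\bX)-R_*=\frac1d\,\E\big\|\hat\bX-\E[\bX\mid\bY]\big\|^2.
\]
All three depend on $(n,d,\bar\pi,\pi)$.

\begin{remark}
In \cite{ZSF22}, the data are $n^{-1}\bU S\bV^\top+n^{-1/2}\bZ$, the priors are
isotropic, and the diagonal matrix $S$ holds the signal strengths. Multiplying
by $\sqrt n$ and absorbing $S$ into $\bar\pi$ gives \eqref{eq:model}, and turns
their matrix loss into ours. Thus the signal strengths are also unknown here.
\end{remark}

\subsection{A prior for the rows in one cell}\label{sec:cell}

Let $m\geq1$ and $s=\lceil\log_2m\rceil$. Call two probability measures on
$[-1,1]^k$ equivalent if, for every $\beta\in\{0,\ldots,s\}^k$, their moments
of $w^\beta$ lie in the same interval of the form $[i/m,(i+1)/m)$. Let $\cM_m$
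contain one representative of each class, so that
\begin{equation}\label{eq:net}
|\cM_m|\leq(2m+1)^{(s+1)^k}.
\end{equation}
Let $\sigma$ be the uniform law on $\{-2,2\}^k$ and $a_k=(k+1)4^ke^{4k}$. We
define a law $Q_m$ for $m$ points of $[-2,2]^k$: choose $\mu'$ uniformly from
$\cM_m$, then draw the points i.i.d.\ from $(m\mu'+a_k\sigma)/(m+a_k)$.

\subsection{The estimator}

For $b=2^{-j}$, $j\geq0$, the \emph{cells of scale $b$} are the cubes
$2b(z+[0,1)^k)$, $z\in\ZZ^k$. These partitions are nested. The $i$th
\emph{shell}, $i\geq0$, consists of the cells with
$2^i\leq1+\|z\|_\infty<2^{i+1}$. Algorithm \ref{alg:prior} defines a law on
$\R^{m\times k}$. Let $Q$ be the law of $n^{-1/2}\bU\bV^\top$ when $\bU$ and
$\bV$ are drawn independently in this way, with $m=n$ and $m=d$. It has a
finite second moment. Our estimator is the posterior mean
\begin{equation}\label{eq:estimator}
\hat\bX_Q=\E_Q[\bX\mid\bY].
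\end{equation}
It depends on $(n,d,k)$ and has no tuning parameters.

\begin{algorithm}[t]
\caption{Drawing a factor with $m$ rows from the universal prior}\label{alg:prior}
\begin{algorithmic}[1]
\State Draw $j\geq0$ with probability $2^{-j-1}$, and use the cells of scale
$b=2^{-j}$.
\State Draw $I\geq0$ with probability $7\cdot8^{-I-1}$. Draw shell counts
$(m_0,\ldots,m_I)$ uniformly among nonnegative integer vectors with sum $m$.
\State In each shell $i\leq I$, draw cell counts $(n_z)$ uniformly among
nonnegative integer vectors with sum $m_i$.
\State Assign the $m$ rows to cells uniformly at random, subject to these
counts.
\State In each occupied cell $z$, with center $c_z$, draw
$(w_1,\ldots,w_{n_z})\sim Q_{n_z}$ and set its rows to $c_z+bw_l$.
\end{algorithmic}
\end{algorithm}

\section{Least favorable examples}\label{sec:examples}

\subsection{Sparse factors}\label{sec:sparse}

Fix $\Gamma\geq1$ and consider $n/\Gamma\leq d\leq\Gamma n$. Let $\eps>0$ be a
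sufficiently small constant, depending only on $(k,\Gamma)$, and put
$L=\log(1/\eps)$. Let $\pi_0$ be the law of a vector that is uniform on the
unit sphere of $\R^k$ with probability $\eps$ and is zero otherwise.

\begin{definition}\label{def:admissible}
A prior is \emph{admissible} if it equals $(1-\nu(\R^k))\pi_0+\nu$, where the
measure $\nu$ is invariant under $v\mapsto-v$, is supported on
$\{2\leq\|v\|\leq n^{1/5}\}$, and satisfies $\int\|v\|^4\der\nu\leq\eps^2$. A
law of $\bV$ is admissible if it is a mixture of laws $\pi^{\otimes d}$ with
$\pi$ admissible.
\end{definition}

Our examples have the form
\begin{equation}\label{eq:hard}
\bX=\sqrt{t/n}\;\bU\bV^\top,\qquad \bU\sim\pi_0^{\otimes n},\qquad
t=\kappa L/\eps,\qquad 0<\kappa\leq\kappa_0=16k\Gamma,
\end{equation}
with $\bV$ admissible and independent of $\bU$. When $\bV$ has i.i.d.\ rows,
this is \eqref{eq:model} with $\bar\pi$ equal to the law of $\sqrt t\,u$ for
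$u\sim\pi_0$. We write $t_0=\kappa_0L/\eps$. In the normalization of
\cite{ZSF22}, the squared signal strengths are $O(\eps L)$, so the PCs are
sub-critical.

\subsection{Random atoms in the tail}\label{sec:atoms}

Let $\pi^\flat$ be an admissible prior that does not depend on $n$. Given a
radius $r$ and a constant $D\geq8$, set
\[
\cX=\{x\in\ZZ^k:r/2\leq\|x\|\leq r\},\qquad N=\lfloor|\cX|/D\rfloor\asymp r^k.
\]
For $J=(x_1,\ldots,x_N)\in\cX^N$, define
\begin{equation}\label{eq:piJ}
\pi_J=\Big(1-\frac Nn\Big)\pi^\flat+\nu_J,\qquad
\nu_J=\frac1{2n}\sum_{a=1}^N(\delta_{x_a}+\delta_{-x_a}),\qquad
\int\|v\|^q\der\nu_J\leq\frac{3^kr^{k+q}}n.
\end{equation}
A typical atom generates $O(1)$ rows of $\bV$. The $p$th moment stays bounded
up to $r\asymp n^{1/(k+p)}$, where $N\asymp n^{k/(k+p)}$.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Assumptions}

The following is in force throughout this section.

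\begin{assumption}\label{assump}
The rank $k\geq1$ and a constant $\Gamma\geq1$ are fixed, and
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item[(a)] $n/\Gamma\leq d\leq\Gamma n$.
\item[(b)] $\bU,\bV,\bZ$ are independent, and $\bZ$ has i.i.d.\ $\cN(0,1)$
entries.
\item[(c)] The rows of $\bU$ and $\bV$ are i.i.d.\ from priors $\bar\pi$ and
$\pi$ with finite second moments.
\end{enumerate}
\end{assumption}

We write $\cP_p(M)$ for the class of priors on $\R^k$ with
$\int\|v\|^p\der\pi\leq M^p$.

\subsection{Asymptotic Bayes optimality}

\begin{theorem}\label{thm:upper}
Let $\hat\bX_Q$ be the estimator \eqref{eq:estimator}.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item[(a)] If $\bar\pi$ and $\pi$ are fixed and have finite moments of order
$\max(k,2)$, then $\Reg(\hat\bX_Q)\to0$ as $n,d\to\infty$.
\item[(b)] If $p\geq\max(k,2)$ and $\bar\pi,\pi\in\cP_p(M)$, then
$\Reg(\hat\bX_Q)\leq Cn^{k/(k+p)-1/2}$, where $C=C(k,p,M,\Gamma)$.
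\end{enumerate}
\end{theorem}

This covers sub-critical PCs, equal signal strengths, several fixed points,
and the points of phase transition themselves. The next result shows that the
order of the moment condition cannot be lowered when $k\geq5$. Its priors do
not vary with $n$.

\begin{theorem}\label{thm:impossible}
Let $k\geq5$ and $\Gamma=512k$. There are a constant $c>0$ and a compactly
supported prior $\bar\pi$, depending only on $k$, with the following property.
For any family of estimators $(\hat\bX_{n,d})$, there are a prior $\pi$ with
finite moments of every order $p<k$, and dimensions $n_j,d_j\to\infty$ with
$d_j/n_j\to\gamma\in[1/\Gamma,1]$, along which
\[
\liminf_{j\to\infty}\big[R(\hat\bX_{n_j,d_j})-R(0)\big]\geq0
\qquad\text{and}\qquad R_*\leq R(0)-c\quad\text{for all }j.
\]
\end{theorem}

The two theorems combine to give a sharp criterion.

\begin{corollary}
Let $k\geq5$ and $p\geq2$. There is a family of estimators whose regret tends
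to zero for all fixed priors with finite $p$th moments, along all sequences
with $d/n\to\gamma\in(0,\infty)$, if and only if $p\geq k$.
\end{corollary}

\subsection{Minimax regret}

\begin{theorem}\label{thm:minimax}
Let $k\geq1$ and $p\geq4$. There is $M_0=M_0(k,\Gamma)$ such that for every
$M\geq M_0$ and all large $n$,
\[
c\min\big(1,n^{\frac k{k+p}-\frac12}\big)\;\leq\;
\inf_{\hat\bX}\;\sup_{\bar\pi,\pi\in\cP_p(M)}\Reg(\hat\bX)\;\leq\;
C\min\big(1,n^{\frac k{k+p}-\frac12}\big),
\]
where $c,C>0$ depend only on $(k,p,M,\Gamma)$. In particular, this minimax
regret tends to zero if and only if $p>k$.
\end{theorem}

By Theorem \ref{thm:upper}(b), $\hat\bX_Q$ attains this rate simultaneously for
all $p\geq\max(k,4)$.

Finally, a large regret can occur only on a small set of noise levels. For
$t\in(0,1]$, let $\Reg_t$ be the regret of the posterior mean of $\bX$ under
$Q$ when the observation is $\sqrt t\,\bX+\bZ$.

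\begin{proposition}\label{prop:average}
For all $k\geq1$, $p\geq2$ and $\bar\pi,\pi\in\cP_p(M)$, we have
$\int_0^1\Reg_t\,\der t\leq Cn^{-p/(k+p)}$, where $C=C(k,p,M,\Gamma)$.
\end{proposition}

\section{Conclusion}

In the classical compound decision problem, a higher-dimensional prior is
learned more slowly. In PCA, this slowness has a first-order consequence.
Learning the prior displaces the phase transition, and once the displacement
exceeds the width of the transition, the Bayes risk is out of reach. For
$k\geq5$, this can happen exactly when the priors are allowed fewer than $k$
moments.

Several questions remain. For $k\leq2$, two moments suffice for asymptotic
optimality under fixed priors, but for $k=3,4$ we do not know whether fewer
than $k$ do. Our lower bounds use fourth moments to keep the fluctuations of
the log-likelihood at the scale $\sqrt n$, and the minimax rate may take a
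different form for $p<4$. It would also be of interest to know whether
efficient methods such as EB-PCA pay a similar price relative to oracle Bayes
AMP, whose risk has jumps of its own.

\appendix

\section{Proof preliminaries}

\paragraph{Notations and conventions.}
We write $\|\cdot\|_\op$ for the operator norm, $\sigma_k(\cdot)$ for the $k$th
singular value, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The
rows of $\bU,\bV$ are $u_i,v_j$, and the columns of $\bY,\bZ$ are $y_j,z_j$.
The standard Gaussian density in any dimension is $\phi$. For a prior $P$ on
$\bX$, $f_P$ is the density of $\bY$ and $m_P(\bY)$ is the posterior mean.
Constants $c,C>0$ may change from line to line.

We use the following standard facts.
\begin{enumerate}[itemsep=2pt]
\item[(F1)] If $\E e^W\leq1$, then $\PP(W\geq x)\leq e^{-x}$. Hence
$\E W_+\leq1$ and $\|W_+\|_2\leq\sqrt2$.
\item[(F2)] (Donsker--Varadhan.)
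$\E_\mu g\leq\DKL(\mu\|\mu')+\log\E_{\mu'}e^g$.
\item[(F3)] A standard Gaussian $a\times b$ matrix has operator norm above
$\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$.
\item[(F4)] (\cite{GSV05,Ver10}.) Let $P,Q$ have finite second moments, let
$\bX\sim P$, and let $m_{P,t},m_{Q,t}$ be the posterior means of $\bX$ under
$P,Q$ given $\sqrt t\,\bX+\bZ$. Then
$\DKL(f_P\|f_Q)=\frac12\int_0^1\E\|m_{P,t}-m_{Q,t}\|^2\der t$.
\item[(F5)] For independent uniform signs $s_j$, vectors $b_j$, and
$\lambda\geq0$ with $\lambda\sum_j\|b_j\|^2\leq1/4$, we have
$\E\exp(\lambda\|\sum_js_jb_j\|^2)\leq2$. Indeed, with $g$ standard Gaussian,
the left side is
$\E\exp(\sqrt{2\lambda}\sum_js_j\langle g,b_j\rangle)
\leq\E\exp(\lambda\sum_j\langle g,b_j\rangle^2)
\leq(1-2\lambda\sum_j\|b_j\|^2)^{-1/2}$.
\end{enumerate}

For $\bX\sim P$, let $F=\log(f_P/\phi)(\bY)$ be the log-likelihood ratio
against pure noise. For a fixed set $B$ of entries, let $F_{-B}$ be the
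log-likelihood ratio of the remaining entries $\bY_{-B}$.

\begin{lemma}\label{lem:delete}
Let $\Delta_B=F-F_{-B}$ and $\cE_B=\|\bX_B\|^2/2+\langle\bX_B,\bZ_B\rangle$.
Then $\E e^{-\Delta_B}=\E e^{\Delta_B-\cE_B}=1$. Consequently
\[
0\leq\E\Delta_B\leq\tfrac12\E\|\bX_B\|^2,\qquad
\E\Delta_B^2\leq C(1+\E\|\bX_B\|^4).
\]
\end{lemma}
\begin{proof}
We have $e^{\Delta_B}=f_P(\bY_B\mid\bY_{-B})/\phi(\bY_B)$ and
$e^{\cE_B}=\phi(\bY_B-\bX_B)/\phi(\bY_B)$. The two identities follow by
integrating over $\bY_B$ given $\bY_{-B}$, and given $(\bX,\bY_{-B})$,
respectively. Now apply Jensen's inequality and (F1).
\end{proof}

\section{Analysis of the universal prior}

\subsection{From description length to regret}

\begin{lemma}\label{lem:stein}
Let $\bX\sim P$ with $\E\|\bX\|^2<\infty$, and let $Q$ be any prior on matrices
of rank at most $k$. Set $\iota=\log(f_P/f_Q)(\bY)$ and $H=1+\|\iota_+\|_2$.
Then, for a constant $C=C(k)$,
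\[
\E\|m_P(\bY)-m_Q(\bY)\|^2\leq C\,\big(n+d+\E\|\bX\|^2\big)^{1/2}\,H.
\]
\end{lemma}
\begin{proof}
Assume $H<\infty$, and put $\rho^2=n+d+\E\|\bX\|^2$. Given $\bY$, draw $\bX'$
from the posterior under $Q$, and set $\bZ'=\bY-\bX'$. The law of
$(\bX',\bZ')$ has density $e^\iota$ with respect to $Q\otimes\cN(0,\Id)$, so
its divergence from that law is $\E\iota\leq H-1$. Define
\[
g=\langle\bX',\bZ'\rangle/\|\bX'\|,\qquad
\zeta=\big(\|\bZ'\|_\op-\sqrt n-\sqrt d\big)_+,
\]
with $g=0$ if $\bX'=0$. Under $Q\otimes\cN(0,\Id)$, both $e^{g^2/4}$ and, by
(F3), $e^{\zeta^2/4}$ have mean at most 2. So (F2) gives $\E g^2\leq4H$ and
$\E\zeta^2\leq4H$. As $\bX'=\bX+\bZ-\bZ'$ has rank at most $k$,
\[
\E\|\bX'\|^2\leq k\,\E\big(\|\bX\|+\|\bZ\|_\op+\|\bZ'\|_\op\big)^2
\leq C(\rho^2+H).
\]

By Tweedie's formula, $\nabla\log(f_P/f_Q)=m_P-m_Q$ and
$\operatorname{div}m_Q(\bY)=\E[\|\bX'\|^2\mid\bY]-\|m_Q\|^2$. The last display
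provides the integrability needed to apply Stein's lemma conditionally on
$\bX$, which gives
\begin{align*}
\E[\langle\bX,\bZ\rangle\,\iota]&=\E\langle\bX,m_P-m_Q\rangle
=\E\langle m_P,m_P-m_Q\rangle,\\
\E\langle\bX',\bZ'\rangle
&=\E\big[\langle m_Q,\bX\rangle+\langle m_Q,\bZ\rangle-\|\bX'\|^2\big]
=\E\langle m_Q,m_P-m_Q\rangle.
\end{align*}
Subtracting and applying Cauchy--Schwarz,
\[
\E\|m_P-m_Q\|^2=\E[\langle\bX,\bZ\rangle\,\iota]-\E\big[\|\bX'\|\,g\big]
\leq\rho\,\|\iota\|_2+C\sqrt{(\rho^2+H)H}.
\]
Since $\E e^{-\iota}=1$, (F1) gives $\|\iota\|_2\leq2H$. The claim follows
because $\rho,H\geq1$.
\end{proof}

\subsection{Domination of the likelihood}

For $h\in\R^k$ and symmetric $0\preceq A\preceq\Id$, write
$e_{h,A}(w)=\exp(h^\top w-w^\top Aw/2)$.

\begin{lemma}\label{lem:cell}
For any probability measure $\mu$ on $[-1,1]^k$, any $h_1,\ldots,h_m$, and any
such $A$,
\[
\prod_{l=1}^m\int e_{h_l,A}\,\der\mu\leq
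e^{C\log^{k+1}(1+m)}\int\prod_{l=1}^me_{h_l,A}(w_l)\,\der Q_m,\qquad C=C(k).
\]
\end{lemma}
\begin{proof}
On the complex polydisc of radius 2, $|e_{h,A}|\leq K=\exp(2\|h\|_1+2k)$. By
Cauchy's estimate, the coefficient of $w^\beta$ in $e_{h,A}$ is at most
$2^{-|\beta|}K$ in modulus. Let $\mu'\in\cM_m$ represent $\mu$. Splitting the
series according to whether $\max_l\beta_l\leq s$,
\[
\Big|\int e_{h,A}\,\der(\mu-\mu')\Big|\leq K\Big(\frac{2^k}m+k2^k2^{-s}\Big)
\leq\frac{(k+1)2^kK}m.
\]
One vertex of $\{-2,2\}^k$ has $h^\top w=2\|h\|_1$, so
$\int e_{h,A}\,\der\sigma\geq2^{-k}e^{-4k}K$. Hence
$\int e_{h,A}\,\der\mu\leq\int e_{h,A}\,\der(\mu'+a_k\sigma/m)$ for every $h$.
Taking products gives the claim with the factor $(1+a_k/m)^m|\cM_m|$, and we
conclude by \eqref{eq:net}.
\end{proof}

We now attach a discrete summary to $(\bU,\bV)$. Let $\bar\bU,\bar\bV$ replace
each row by the center of its cell of scale 1. Let $b_V,b_U$ be the largest
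scales in $\{1,1/2,1/4,\ldots\}$ such that
\begin{equation}\label{eq:scales}
b_V\big(\|\bar\bU\|+2\sqrt{kn}\big)\leq\sqrt n,\qquad
b_U\big(\|\bar\bV\|+2\sqrt{kd}\big)\leq\sqrt n.
\end{equation}
Note that $b_V$ is a function of $\bU$. The \emph{type} $\tau_V$ consists of
$b_V$ and the counts $(n_z)$ of the rows of $\bV$ in the cells of that scale.
Let $Q(\tau_V)$ be the probability that Algorithm \ref{alg:prior} produces this
scale and these counts, and set
\[
\ell_V=-\log Q(\tau_V)+C\sum_z\log^{k+1}(1+n_z),
\]
with $C$ from Lemma \ref{lem:cell}. Define $\tau_U,\ell_U$ in the same way.

\begin{lemma}\label{lem:dominate}
Let $P$ be the law of $\bX$ under Assumption \ref{assump}, let $Q$ be the
universal prior, and let $\iota=\log(f_P/f_Q)(\bY)$. Then
$\E\exp(\iota-\ell_U-\ell_V)\leq1$.
\end{lemma}
\begin{proof}
Condition on $b_U,b_V$ and on the cell, at the corresponding scale, of each
row of $\bU$ and $\bV$. These cells determine $\bar\bU,\bar\bV$, and hence the
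scales. So the conditioning event is a product event, and the rows remain
independent, each following its prior restricted to its cell. For fixed $\bY$,
the conditional density of $\bY$ is $\phi(\bY)$ times the average of
\[
\exp\Big(\langle\bU\bV^\top,\bY\rangle/\sqrt n-\|\bU\bV^\top\|^2/(2n)\Big).
\]
Fix $\bU$ and write each $v_j$ as its cell center plus $b_Vw_j$. The display is
then a positive constant times $\prod_je_{h_j,A}(w_j)$, where
$A=b_V^2\bU^\top\bU/n\preceq\Id$ by \eqref{eq:scales}. By Lemma
\ref{lem:cell}, we may replace the law of $\bV$ by that of Line 5 of Algorithm
\ref{alg:prior}, at the cost of a factor $\exp(C\sum_z\log^{k+1}(1+n_z))$.
After this replacement, every entry of $\bV$ is within 2 of the corresponding
entry of $\bar\bV$. Thus $b_U^2\bV^\top\bV/n\preceq\Id$ still holds, and we may
replace the law of $\bU$ in the same way.

Given $\tau=(\tau_U,\tau_V)$, the assignments of rows to cells are uniform, as
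in Line 4. Averaging over them gives
$f_P(\bY\mid\tau)\leq e^{\ell_U+\ell_V}f_Q(\bY)$. Therefore
$\exp(\iota-\ell_U-\ell_V)\leq f_P(\bY)/f_P(\bY\mid\tau)$, and the right side
has mean 1.
\end{proof}

\begin{lemma}\label{lem:length}
Let $p\geq2$ and $\alpha=k/(k+p)$. Then $\ell_U+\ell_V\leq C(nW)^\alpha$, where
$C=C(k,p,\Gamma)$ and
\[
W=\frac1n\sum_i(1+\|u_i\|)^p\cdot\frac1d\sum_j(1+\|v_j\|)^p.
\]
If $k\geq2$ and the priors are fixed with finite $k$th moments, then
$\|\ell_U+\ell_V\|_2=o(\sqrt n)$.
\end{lemma}
\begin{proof}
We treat $\ell_V$; the argument for $\ell_U$ is the same. Write $b=b_V$ and
$\Theta=\sum_j(1+\|v_j\|/b)^p\geq d$. Since $1/b\leq C(1+\|\bU\|/\sqrt n)$ and
$p\geq2$, we have $b^{-p}\leq Cn^{-1}\sum_i(1+\|u_i\|)^p$, and so
$\Theta\leq CnW$. Shell $i$ has $G_i\leq C2^{ik}$ cells. Each row in it
satisfies $1+\|v_j\|/b\geq2^{i-1}$, so it holds $m_i\leq C\Theta2^{-ip}$ rows.
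Taking $I$ to be the last occupied shell, Lines 1--2 of Algorithm
\ref{alg:prior} contribute at most
\begin{equation}\label{eq:header}
C\log(2/b)+C\log^2(2\Theta)\leq C(nW)^\alpha
\end{equation}
to $\ell_V$. For any fixed $\theta\in(0,1)$, the contribution of shell $i$ is
\[
\log\binom{m_i+G_i-1}{m_i}+C\sum_{z\text{ in shell }i}\log^{k+1}(1+n_z)
\leq C_\theta\,G_i^{1-\theta}m_i^\theta.
\]
For the first term, we used $\log\binom{a+a'}a\leq a\log(e(a+a')/a)$ with
$a=\min(m_i,G_i)$. For the second, we used
$\log^{k+1}(1+n_z)\leq C_\theta n_z^\theta$ and concavity. Now
\[
G_i^{1-\theta}m_i^\theta\leq
C\,\Theta^\alpha\big(\Theta2^{-i(k+p)}\big)^{\theta-\alpha}.
\]
Take $\theta=\alpha/2$ when $\Theta2^{-i(k+p)}\geq1$, and $\theta=(1+\alpha)/2$
otherwise. The sum over $i$ consists of two geometric series and is at most
$C\Theta^\alpha$. This proves the first claim.

For the second claim, take $p=k$, so that $\alpha=1/2$ and $\ell_V^2/n\leq CW$.
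As a product of two independent sample means, $W$ converges in $L^1$. So
$\ell_V^2/n$ is uniformly integrable, and it suffices to show that
$\ell_V/\sqrt n\to0$ in probability. The left side of \eqref{eq:header} is
$O_P(\log^2n)$. For fixed $i_0$, the shells $i\leq i_0$ contribute
$O(d^{1/4})$, by taking $\theta=1/4$. By the argument above, the other shells
contribute at most $C\Theta_{i_0}^{1/2}$, where $\Theta_{i_0}$ is the part of
$\Theta$ from rows with $1+\|v_j\|/b\geq2^{i_0}$. Since $1/b$ is bounded in
probability and $\E\|v_1\|^k<\infty$, the ratio $\Theta_{i_0}/n$ tends to zero
in probability as $i_0\to\infty$, uniformly in $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $\E\|\bX\|^2\leq d\,\E\|u_1\|^2\,\E\|v_1\|^2$. So Lemmas
\ref{lem:stein} and \ref{lem:dominate} and (F1) give
\[
\Reg(\hat\bX_Q)\leq Cn^{-1/2}\big(1+\|\ell_U+\ell_V\|_2\big).
\]
If $p\geq\max(k,2)$, then $2\alpha\leq1$, and Lemma \ref{lem:length} with
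Jensen's inequality gives
$\|\ell_U+\ell_V\|_2\leq C(n\,\E W)^\alpha\leq Cn^\alpha$. This proves (b).
Part (a) follows from (b) with $p=2$ when $k=1$, and from the second claim of
Lemma \ref{lem:length} when $k\geq2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:average}]
By (F4), the integral equals $2\,\E\iota/d$. By Lemmas \ref{lem:dominate} and
\ref{lem:length} and Jensen's inequality,
$\E\iota\leq\E[\ell_U+\ell_V]\leq Cn^{k/(k+p)}$.
\end{proof}

\section{Analysis of the phase transition}\label{sec:transition}

In this appendix, $\bX$ follows \eqref{eq:hard} and
$n/\Gamma\leq d\leq\Gamma n$. The constants $c_1,c_2,c_3$ depend on
$(k,\Gamma)$ and are chosen before $\eps$. Other constants may depend on
$\eps$ also. All bounds hold for large $n$, uniformly over $d$, $t\leq t_0$,
and admissible laws of $\bV$. An event is \emph{negligible} if its probability
is $O(n^{-a})$ for every $a$, with the same uniformity.

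Let $m=\E[\bX\mid\bY]$ and $\Phi(t)=\E F$. By (F4) with $Q=\delta_0$,
\begin{equation}\label{eq:slope}
\Phi(0)=0,\qquad \Phi'(t)=\frac{\E\|m\|^2}{2t}\in[0,Cn].
\end{equation}
The function $\Phi$ is convex, because the Bayes risk for $\bU\bV^\top$ is
nonincreasing in $t$.

\subsection{A large likelihood ratio forces alignment}

Given $\bY$, let $(\bU',\bV')$ be an independent draw from the posterior, and
let $\bX'=\sqrt{t/n}\,\bU'\bV'^\top$.

\begin{lemma}\label{lem:aligned}
There is $c>0$ such that, outside a negligible event, $F\geq\log^2n$ implies
\begin{equation}\label{eq:aligned}
\sigma_k\big(\sqrt t\,\bU'^\top\bU/n\big)\geq c
\qquad\text{and}\qquad\langle\bX,\bX'\rangle\geq cn.
\end{equation}
If $\kappa\leq n/(8d)$, then the event $F\geq\log^2n$ is itself negligible.
\end{lemma}
\begin{proof}
Let $S=\{i:u_i\neq0\}$ and $T=\{j:\|v_j\|=1\}$, and define $S',T'$ likewise.
Put $c_1=1/(4\kappa_0)$ and $c_2=c_1/(8\kappa_0\Gamma)$. Call the two
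configurations \emph{near} if $|T\cap T'|\geq c_1\eps n$ and
$|S\cap S'|\geq c_2\eps n$, and \emph{far} otherwise.

\smallskip\noindent\textbf{Step 1: Typical configurations.}
Call $(\bU,\bV)$ \emph{typical} if
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item[(i)] $|S|\leq2\eps n$, $|T|\leq2\eps d$, and
$\sum_{j\notin T}\|v_j\|^4\leq2\eps^2d$;
\item[(ii)] every submatrix formed by at least $c_2\eps n$ rows of $\bU$ from
$S$, or of $\bV$ from $T$, has $\sigma_k^2\geq c_3\eps n$.
\end{enumerate}
Failure of (i) is negligible by Chernoff's bound, as $\|v_j\|^4\leq n^{4/5}$.
For (ii), choose $a>0$ so that each slab $\{|\langle w,\cdot\rangle|\leq a\}$,
$\|w\|=1$, has spherical measure at most $c_2/(4\Gamma)$. Slabs form a VC
class. So outside a negligible event, each slab contains at most $c_2\eps n/2$
of the unit rows of either matrix, and (ii) holds with $c_3=c_2a^2/2$. By
(F3), outside a negligible event we also have
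\begin{equation}\label{eq:noise}
\|\bZ_{S\times T}\|_\op\leq4\sqrt{\Gamma\eps n}.
\end{equation}
The triple $(\bU',\bV',\bZ')$, where $\bZ'=\bY-\bX'$, has the same law as
$(\bU,\bV,\bZ)$. So the same statements hold for it. For two typical
configurations, (i) and Cauchy--Schwarz give
\begin{equation}\label{eq:sums}
\|\bV\|^2\leq\sum_j\|v_j\|^4\leq4\eps d,\qquad
\sum_{j\notin T\cap T'}\|v_j\|\,\|v_j'\|\leq6\Gamma\eps^{3/2}n.
\end{equation}

\smallskip\noindent\textbf{Step 2: A second moment bound.}
Let $\E_0$ denote expectation when the two configurations are independent
draws from the prior. We claim that
\begin{equation}\label{eq:second}
\E_0\big[e^{\langle\bX,\bX'\rangle};\ \text{both typical, far}\big]\leq3.
\end{equation}
Write $K=(t/n)\bV^\top\bV'$, so that
$\langle\bX,\bX'\rangle=\sum_iu_i^\top Ku_i'$.

First suppose that $|T\cap T'|<c_1\eps n$. For small $\eps$, \eqref{eq:sums}
gives $\|K\|_\op\leq2c_1\eps t\leq L/2$. By symmetry and the bound
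$\cosh x-1\leq x^2e^{|x|}$, averaging over all $\bU,\bU'$ yields at most
\[
\big(1+\eps^2\|K\|_\op^2\,e^{L/2}\big)^n\leq
\exp\Big(\frac{\eps^{3/2}t^2}n\Big\|\sum_jv_jv_j'^\top\Big\|^2\Big).
\]
The law of $\bV$, the set $T$, and condition (i) are invariant under sign
changes of individual rows. Moreover, by \eqref{eq:sums},
\[
\frac{\eps^{3/2}t^2}n\sum_j\|v_j\|^2\|v_j'\|^2
\leq4\Gamma\kappa_0^2L^2\eps^{1/2}\leq\frac14
\]
for small $\eps$. So by (F5), this case contributes at most 2.

In the remaining far case, $|T\cap T'|\geq c_1\eps n$ and
$|S\cap S'|<c_2\eps n$. Then
\[
\langle\bX,\bX'\rangle\leq c_2\eps n\,\|K\|_\op
\leq4\kappa_0\Gamma c_2L\eps n=c_1L\eps n/2.
\]
With $l=\lceil c_1\eps n\rceil$, this case has probability at most
$\binom dl\eps^{2l}\leq(e\Gamma\eps/c_1)^l\leq e^{-c_1L\eps n/2}$. So it
contributes at most 1, proving \eqref{eq:second}.

By Bayes's rule, the joint law of the truth, the posterior draw, and $\bY$ has
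density
\[
e^{-F}\cdot e^{\langle\bX,\bY\rangle-\|\bX\|^2/2}\cdot
e^{\langle\bX',\bY\rangle-\|\bX'\|^2/2}
\]
with respect to the product of two priors and $\cN(0,\Id)$. The last two
factors integrate over $\bY$ to $e^{\langle\bX,\bX'\rangle}$. Hence
\[
\PP(F\geq\log^2n,\ \text{both typical, far})\leq3e^{-\log^2n}.
\]
If $\kappa\leq n/(8d)$, then $\|K\|_\op\leq4\eps td/n\leq L/2$ for \emph{all}
typical pairs. The argument of the first case then applies without the
restriction to far pairs, and this proves the last claim of the lemma. From
now on we may assume $\kappa\geq1/(8\Gamma)$.

\smallskip\noindent\textbf{Step 3: Near configurations are aligned.}
Suppose that the configurations are typical and near, and that
\eqref{eq:noise} holds for both. Let the subscript 0 denote restriction to the
rows in $S\cap S'$ or $T\cap T'$, and put $\bP=\bU_0\bV_0^\top$ and
$\bP'=\bU_0'\bV_0'^\top$. By typicality, $\sigma_k(\bP)\geq c_3\eps n$ and
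$\|\bP\|_\op\leq2\Gamma\eps n$. Since $\bX-\bX'=\bZ'-\bZ$,
\[
\|\bP-\bP'\|_\op\leq8\sqrt{\Gamma\eps n}\cdot\sqrt{n/t}
\leq23\,\Gamma\eps n/\sqrt L.
\]
For small $\eps$, it follows that both $\sigma_k(\bP^\top\bP')$ and
$\langle\bP,\bP'\rangle$ are at least $(c_3\eps n)^2/2$. We have
$\bU_0^\top\bU_0'=\bU^\top\bU'$, so
$\bP^\top\bP'=\bV_0(\bU^\top\bU')\bV_0'^\top$. As
$\|\bV_0\|_\op\|\bV_0'\|_\op\leq2\eps d$, this gives the first bound in
\eqref{eq:aligned}. For the second, \eqref{eq:sums} gives
\[
\frac nt\langle\bX,\bX'\rangle
=\langle\bP,\bP'\rangle+\sum_{j\notin T\cap T'}v_j^\top\bU^\top\bU'v_j'
\geq\frac{(c_3\eps n)^2}2-12\Gamma\eps^{5/2}n^2\geq\frac{(c_3\eps n)^2}4.
\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:jump}
There is $c>0$ such that $\E\|m\|^2\geq cn\,\PP(F\geq\log^2n)-1$.
\end{corollary}
\begin{proof}
We have $\|m\|^2=\E[\langle\bX,\bX'\rangle\mid\bY]$, so
$\E\|m\|^2\geq\E[\langle\bX,\bX'\rangle;F\geq\log^2n]$. Apply Lemma
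\ref{lem:aligned}, noting that $\|\bX\|$ and $\|\bX'\|$ are bounded by a power
of $n$.
\end{proof}

\subsection{Location and width of the transition}

\begin{lemma}\label{lem:window}
Suppose that the rows of $\bV$ are i.i.d.\ from an admissible prior.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item[(a)] $\Var F\leq Cn$.
\item[(b)] If $\kappa\leq n/(8d)$, then $\Phi\leq2\log^2n$.
\item[(c)] If $\kappa\geq8k(n+d)/d$, then $\Phi\geq\eps Ln$. This holds in
particular at $\kappa=\kappa_0$.
\item[(d)] Increasing $d$ by one changes $\Phi$ by an amount in $[0,C]$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $B$ is one row or one column, then $\E\|\bX_B\|^4\leq C$, because the priors
have bounded fourth moments. Part (d) follows from Lemma \ref{lem:delete}. For
(a), view $F$ as a function of the independent variables $u_i$ and
$(v_j,z_j)$. Deleting row $i$ removes the dependence on $u_i$, and deleting
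column $j$ removes the dependence on $(v_j,z_j)$. So the Efron--Stein
inequality bounds $\Var F$ by the sum of $\E\Delta_B^2\leq C$ over all rows and
columns. Part (b) follows from Lemma \ref{lem:aligned} and Cauchy--Schwarz,
since $\|F\|_2\leq Cn$.

For (c), write $\Phi=\E\|\bX\|^2/2-I(\bU,\bV;\bY)$, where $I$ is mutual
information. We have $\E\|\bX\|^2/2\geq td\eps^2/(2k)\geq4\eps L(n+d)$. By
independence,
\[
I(\bU,\bV;\bY)\leq I(\bU;\bY\mid\bV)+I(\bV;\bY\mid\bU),
\]
and the second term equals $d\cdot I(v_1;y_1\mid\bU)$. The variable recording
whether $\|v_1\|$ is 0, is 1, or is at least 2 has entropy at most $2\eps L$.
Condition on it. Use the capacity of a $k$-dimensional Gaussian channel when
$\|v_1\|=1$, and half the signal energy when $\|v_1\|\geq2$. Since
$t\,\E\|\bU\|^2/n=\kappa L$, Jensen's inequality gives
\[
I(v_1;y_1\mid\bU)\leq2\eps L+\frac{\eps k}2\log(1+\kappa L)
+\frac{\kappa L\eps^2}2\leq3\eps L
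\]
for small $\eps$. In the same way, each row contributes at most
$2\eps L+\frac{\eps k}2\log(1+2\Gamma\kappa L)\leq3\eps L$. Hence
$\Phi\geq\eps L(n+d)$.
\end{proof}

\section{Lower bounds for the regret}

We keep the conventions of Appendix \ref{sec:transition} and use the priors
$\pi_J$ of \eqref{eq:piJ}. Assume that $2n/\Gamma\leq d\leq\Gamma n$, that
$n^{a}\leq r\leq n^{1/5}$ for a fixed $a>0$, and that every $\pi_J$ is
admissible. Call a law $\Lambda$ on $\cX^N$ \emph{spread} if it is the uniform
law conditioned on a set of probability at least $n^{-2}$.

Draw $J\sim\Lambda$ and then $\bV\sim\pi_J^{\otimes d}$. We write
$F_J,\Phi_J,m_J$ for the quantities of Appendix \ref{sec:transition} under
$\pi_J$, and $F,\Phi,m$ for those under the mixture, which is also admissible.
Set
\[
\iota=F_J-F.
\]
Then $e^\iota$ is the density of the law of $(J,\bY)$ with respect to the
product of its marginals, and $\E e^{-\iota}=\E e^{-F}=1$.

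\subsection{The informative state reveals the prior}

\begin{lemma}\label{lem:reveal}
For every $\eta\in(0,1)$ there is $D=D(\eta,k,\Gamma)$ such that, for all large
$n$, all $t\leq t_0$, and all spread $\Lambda$,
\[
\PP\big(F\geq\sqrt n,\ \iota\leq N\big)\leq\eta.
\]
\end{lemma}
\begin{proof}
Call column $j$ \emph{heavy} if $\|v_j\|\geq r/2$. Let $w_j=v_j$ for heavy
columns, and $w_j=0$ otherwise. We will construct from $\bY$ a short list that
is likely to contain $w=(w_1,\ldots,w_d)$ when $F\geq\sqrt n$. No constant in
this proof depends on $D$, although the meaning of ``large $n$'' does.

\smallskip\noindent\textbf{Step 1: The heavy columns.}
Outside an event of probability $Cn^2e^{-cN}=o(1)$:
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item[(i)] there are at most $2\Gamma N$ heavy columns;
\item[(ii)] they take at least $N/(8\Gamma)$ values that are distinct up to
sign;
\item[(iii)] some $k$ of them form a matrix $W=(v_{j_1},\ldots,v_{j_k})$ with
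$\sigma_k(W)\geq r/2$.
\end{enumerate}
It suffices to check this for uniform $J$, without the factor $n^2$. Claim (i)
is Chernoff's bound. For (ii), each $x_a$ repeats an earlier value up to sign
with conditional probability at most $2/D\leq1/4$. So with probability
$1-e^{-cN}$ there are at least $N/2$ distinct values. Until $N/4$ of these have
appeared in $\bV$, each column shows a new one with probability at least
$N/(4n)$, and Chernoff's bound applies again. For (iii), the ball of radius
$r/(8k)$ about $3r/4$ times the $l$th coordinate vector contains a constant
fraction of $\cX$. With probability $1-Ce^{-cN}$, it contains at least $cN$ of
the $x_a$, and then at least one $v_j$. One vector from each ball gives $W$. We
fix a choice of $j_1,\ldots,j_k$ as a function of $\bV$.

\smallskip\noindent\textbf{Step 2: Held-out columns.}
For every set $B$ of $k+1$ columns, draw $\bU^B$ from the mixture posterior
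given $\bY_{-B}$. These draws use only $\bY$ and independent randomness. Since
$\|\bX_B\|^2\leq Cn^{2/5}$, Lemma \ref{lem:delete} and (F1) show that the event
$\Delta_B\geq\sqrt n/2$ is negligible. Apply Lemma \ref{lem:aligned} to each
$\bY_{-B}$ and take a union bound. Outside a negligible event, $F\geq\sqrt n$
then implies
\[
\sigma_k(G^B)\geq c\quad\text{for all }B,\qquad
G^B=\sqrt t\,(\bU^B)^\top\bU/n.
\]
For $l\in B$, define
\[
h_l^B=(\bU^B)^\top y_l/\sqrt n=G^Bv_l+\xi_l^B,\qquad
\xi_l^B=(\bU^B)^\top z_l/\sqrt n.
\]
The noise $z_l$ is independent of $(\bV,\bU^B)$, and $\|\bU^B\|^2\leq n$. So
given $(\bV,\bU^B)$, the vector $\xi_l^B$ is centered Gaussian with second
moment at most 1. Outside a negligible event, $\|\xi_l^B\|\leq\log n$ for all
$B$ and $l\in B$.

\smallskip\noindent\textbf{Step 3: A list for $w$.}
Suppose first that $j_1,\ldots,j_k$ and $W$ are given. For every other column
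$j$, take $B=\{j_1,\ldots,j_k,j\}$, and write
$H=(h_{j_1}^B,\ldots,h_{j_k}^B)=G^BW+\Xi$. Set $\hat v_j=WH^{-1}h_j^B$, or
$\hat v_j=0$ if $H$ is singular. On the events above,
$\sigma_k(H)\geq cr/4$, and
\[
\|\hat v_j-v_j\|=\big\|WH^{-1}(\xi_j^B-\Xi W^{-1}v_j)\big\|
\leq C\sum_{l\in B}\|\xi_l^B\|.
\]
The right side is $O(\log n)=o(r)$, and $\pi^\flat$ has bounded support. So $j$
is heavy exactly when $\|\hat v_j\|\geq r/4$. The right side also has
conditional mean at most $C$ given $\bV$. By (i) and Markov's inequality,
outside a further event of probability $\eta/2$,
\begin{equation}\label{eq:l1}
\sum_{j:\,\|\hat v_j\|\geq r/4}\|\hat v_j-w_j\|\leq CN/\eta.
\end{equation}
We have $\sum_{x\in\ZZ^k}e^{-\|x-\hat v_j\|}\leq C$. So when the sum in
\eqref{eq:l1} has at most $2\Gamma N$ terms, at most
$C^{2\Gamma N}e^{CN/\eta}$ choices of lattice points $w_j$ satisfy it.

There are at most $(d|\cX|)^k$ possible values of $(j_1,\ldots,j_k,W)$. Carry
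out the construction for each, discard those giving more than $2\Gamma N$
terms, and pool the resulting candidates for $w$. This list depends only on
$\bY$ and the auxiliary draws, and has size at most $e^{C_1N}$ with
$C_1=C_1(\eta,k,\Gamma)$. The probability that $F\geq\sqrt n$ and the list
misses $w$ is at most $\eta/2+o(1)$.

\smallskip\noindent\textbf{Step 4: A list for $J$.}
Let $\mathcal J$ be the set of $J\in\cX^N$ for which some listed candidate
satisfies (ii) and has all its nonzero values among the $\pm x_a$. For uniform
$J$, any $l$ given values, distinct up to sign, all lie among the $\pm x_a$
with probability at most $N^l(2/|\cX|)^l\leq(2/D)^l$. Therefore
\[
\Lambda(\mathcal J)\leq n^2e^{C_1N}(2/D)^{N/(8\Gamma)}\leq e^{-2N}
\]
for a sufficiently large $D$. Changing measure to the product of the marginals
of $J$ and $\bY$ gives $\PP(J\in\mathcal J,\ \iota\leq N)\leq e^{-N}$. On the
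other hand, Steps 1 and 3 give
$\PP(F\geq\sqrt n,\ J\notin\mathcal J)\leq\eta/2+o(1)$. Adding the two bounds
completes the proof.
\end{proof}

\subsection{The minimax rate}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bound is Theorem \ref{thm:upper}(b) if $p\geq k$. Otherwise it is
attained by $\hat\bX=0$, whose regret is at most $M^4$.

For the lower bound, we may assume $p\geq\max(k,4)$, since
$\cP_k(M)\subset\cP_p(M)$ when $p<k$. Apply the construction with $2\Gamma$ in
place of $\Gamma$, with $\pi^\flat=\pi_0$, and with $D$ from Lemma
\ref{lem:reveal} for $\eta=1/5$. Define $r$ by $3^kr^{k+p}=\eps^2n$. By
\eqref{eq:piJ}, each $\pi_J$ is admissible and belongs to $\cP_p(1)$, and
\[
N\asymp n^{k/(k+p)}\leq\sqrt n.
\]
The row prior belongs to $\cP_p(\sqrt{t_0})$, so we take $M_0=\sqrt{t_0}$.

Let $A$ be a large constant. By Lemma \ref{lem:window}(c), each $J$ has a
$t_J\leq t_0$ with $\Phi_J(t_J)=A\sqrt n$. Divide $(0,t_0]$ into
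$\lceil t_0n\rceil$ equal intervals. One of them contains $t_J$ for a fraction
at least $n^{-2}$ of all $J$. Let $\Lambda$ be uniform on these $J$, and let
$t_+$ be the right endpoint of the interval. By \eqref{eq:slope} and Lemma
\ref{lem:window}(b),
\[
A\sqrt n\leq\Phi_J(t_+)\leq2A\sqrt n\quad\text{on the support of }\Lambda,
\qquad t_+\geq c.
\]
The prior $\pi_J$ depends only on the multiset of the $x_a$, and there are at
most $\binom{|\cX|+N}N\leq e^{C_2N}$ multisets. Since $e^\iota$ is at most the
inverse $\Lambda$-probability of the multiset of $J$,
\begin{equation}\label{eq:iotamax}
\E e^{\iota-C_2N}\leq1.
\end{equation}
We compare $\mathcal I(t)=\E\iota=\E\Phi_J(t)-\Phi(t)$ at two nearby values of
$t$.

At $t_+$, Lemma \ref{lem:window}(a) gives $F_J\geq A\sqrt n/2$ with probability
at least $9/10$, if $A$ is large. By \eqref{eq:iotamax} and $N\leq C\sqrt n$,
we then have $F=F_J-\iota\geq\sqrt n$ with probability at least $4/5$, again
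for large $A$. Lemma \ref{lem:reveal} gives $\PP(\iota>N)\geq3/5$. By (F1),
\[
\mathcal I(t_+)\geq3N/5-1\geq N/2.
\]

Let $t_-=t_+-A'/\sqrt n$ for another constant $A'$. By convexity,
$\Phi_J'(t_-)\leq2An/A'$. So at $t_-$, Corollary \ref{cor:jump} gives
$\PP(F_J\geq\log^2n)\leq CA/A'+o(1)$. Also $\PP(F\leq-\log^2n)=o(1)$ by (F1).
Together with \eqref{eq:iotamax}, this yields
\[
\mathcal I(t_-)\leq2\log^2n+C_2N\big(CA/A'+o(1)\big)+1\leq N/4
\]
for large $A'$.

Thus $\mathcal I'(t)\geq N\sqrt n/(4A')$ for some $t\in[t_-,t_+]$. Since
$m=\E[m_J\mid\bY]$, \eqref{eq:slope} shows that at this $t$, every estimator
satisfies
\[
\E\|\hat\bX-m_J\|^2\geq\E\|m-m_J\|^2=\E\|m_J\|^2-\E\|m\|^2
=2t\,\mathcal I'(t)\geq cN\sqrt n.
\]
The left side is $d$ times the average regret over $J\sim\Lambda$. So for some
$J$, the regret is at least $cN/\sqrt n$.
\end{proof}

\subsection{Failure under a fixed prior}

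Let $k\geq5$ and $\Gamma=512k$. Fix $\kappa_*=16k$ and $t_*=\kappa_*L/\eps$,
and let $\bar\pi$ be the law of $\sqrt{t_*}\,u$ for $u\sim\pi_0$. Define $r$ by
$r^k=\sqrt n\log n$. Then for each fixed $D$, by \eqref{eq:piJ},
\begin{equation}\label{eq:regime}
N/\sqrt n\to\infty,\qquad
\sup_J\int\|v\|^q\der\nu_J\to0\quad\text{for every }0\leq q<k.
\end{equation}

\begin{proposition}\label{prop:stage}
There is $c_*=c_*(k)>0$ with the following property. Let $\delta>0$, and let
$\pi^\flat$ be a fixed admissible prior whose measure $\nu$ in Definition
\ref{def:admissible} has $\int\|v\|^4\der\nu\leq\eps^2/2$. For a suitable $D$,
all large $n$, and any estimators $(\hat\bX_{n,d})$, there are
$d\in[2n/\Gamma,n]$ and $J\in\cX^N$ such that, under $(\bar\pi,\pi_J)$,
\[
R(\hat\bX_{n,d})\geq R(0)-\delta,\qquad R_*\leq R(0)-c_*.
\]
\end{proposition}
\begin{proof}
Let $\eta>0$ be small, and take $D$ from Lemma \ref{lem:reveal}. Since $k>4$,
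\eqref{eq:regime} shows that every $\pi_J$ is admissible for large $n$. By
Lemma \ref{lem:window}, $\Phi_J(t_*)$ is at most $2\log^2n$ when
$d=\lfloor n/(8\kappa_*)\rfloor\geq2n/\Gamma$, is at least $\eps Ln$ when
$d=n$, and has bounded increments in $d$. So for a large constant $A$, each $J$
has a dimension $d_J$ in this range at which
\[
A\sqrt n\leq\Phi_J(t_*)\leq2A\sqrt n.
\]
Let $d$ be the most frequent value of $d_J$, and let $\Lambda$ be uniform on
$\{J:d_J=d\}$. This law is spread.

For each such $J$, Lemma \ref{lem:window}(a) gives
$\PP(F_J\geq\log^2n\mid J)\geq1/2$ at $t_*$, if $A$ is large. By Corollary
\ref{cor:jump},
\[
R(0)-R_*=\E\big[\|m_J\|^2\mid J\big]/d\geq c_*.
\]

Now let $t'=t_*+\beta N/n\leq t_0$. By \eqref{eq:slope}, we can choose
$\beta=\beta(k)>0$ so that $\Phi_J(t')\leq N/4$ on the support of $\Lambda$ for
large $n$. At $t'$, Lemma \ref{lem:window}(a) and \eqref{eq:regime} give
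$\PP(F_J>N)=o(1)$. If $F\geq\sqrt n$ and $F_J\leq N$, then $\iota\leq N$. So by
Lemma \ref{lem:reveal}, $\PP(F\geq\sqrt n)\leq2\eta$. Moreover,
$\|F_+\|_2\leq\|F_J\|_2+\sqrt2\leq N$ by (F1). Cauchy--Schwarz now gives
\[
\Phi(t')\leq\sqrt n+N\sqrt{2\eta}\leq2N\sqrt\eta.
\]
As $\Phi$ is convex and nonnegative, $\Phi'(t_*)\leq2n\sqrt\eta/\beta$. So at
$t_*$ we have $\E\|m\|^2/d\leq\delta$, if $\eta$ was chosen small enough in
terms of $(\delta,k)$. Finally, under the mixture every estimator satisfies
$\E\|\hat\bX-\bX\|^2\geq\E\|\bX\|^2-\E\|m\|^2$. Hence the $\Lambda$-average of
$R(\hat\bX_{n,d})-R(0)$ is at least $-\delta$, and some $J$ attains this bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:impossible}]
We first record a stability property at fixed $(n,d)$. Let $\pi'$ have bounded
support, and let $\pi=(1-a)\pi'+\nu$, where $\nu$ has mass $a$ and
$\int(1+\|v\|^2)\der\nu\leq\omega$. Under $\pi$, with probability $(1-a)^d$ all
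rows of $\bV$ come from $\pi'$. So the risk of any estimator under $\pi$ is at
least $(1-a)^d$ times its risk under $\pi'$. On the complementary event, the
expectation of $1+\|\bX\|^2$ is $O(\omega)$. So the risk of a bounded estimator
changes by $O(\omega)$. This applies to the estimator 0 and to the Bayes rule
for $\pi'$. Consequently, if $\pi'$ satisfies the conclusion of Proposition
\ref{prop:stage}, then for all sufficiently small $\omega$, the prior $\pi$
satisfies it with $(2\delta,c_*/2)$ in place of $(\delta,c_*)$.

Start with $\pi^{(0)}=\pi_0$ and $\omega_0=\eps^2/2$. At stage $j\geq1$, apply
Proposition \ref{prop:stage} with $\pi^\flat=\pi^{(j-1)}$ and $\delta=1/j$.
This gives dimensions $(n_j,d_j)$ and a prior
$\pi^{(j)}=(1-a_j)\pi^{(j-1)}+\nu_j$. By \eqref{eq:regime}, we may take
$n_j\geq j$ so large that
\begin{equation}\label{eq:summable}
\int\big(1+\|v\|^{k-1/j}\big)\der\nu_j\leq2^{-j}\min_{i<j}\omega_i.
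\end{equation}
Then choose $\omega_j>0$ small enough for the stability property at
$(n_j,d_j,\pi^{(j)})$. Since $k-1/j\geq4$, \eqref{eq:summable} ensures that
$\pi^{(j)}$ can serve as $\pi^\flat$ at the next stage.

By \eqref{eq:summable}, $\pi^{(j)}$ converges in total variation to a prior
$\pi\leq\pi_0+\sum_j\nu_j$, which has finite moments of every order below $k$.
For each $j$, this prior is a multiple of $\pi^{(j)}$ plus a measure
$\nu\leq\sum_{i>j}\nu_i$, and $\int(1+\|v\|^2)\der\nu\leq\omega_j$. Hence under
$(\bar\pi,\pi)$, at the dimensions $(n_j,d_j)$,
\[
R(\hat\bX_{n_j,d_j})\geq R(0)-2/j,\qquad R_*\leq R(0)-c_*/2.
\]
Passing to a subsequence along which $d_j/n_j\in[2/\Gamma,1]$ converges
completes the proof.
\end{proof}

\end{document}
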